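# A Constant Amount of History Replaces Known Arrival Rates in Online Generalized Assignment

Claude

*Autonomous unpublished manuscript*

We study how much historical data is needed to make up for unknown arrival rates in the online *Generalized Assignment Problem* (GAP) with Poisson arrivals. The history covers $h$ planning horizons. We give a black-box reduction that turns any $\alpha$-competitive algorithm for known rates into an $(\alpha-\varepsilon)$-competitive algorithm that sees only the history. It needs $h=O(\varepsilon^{-4}\log\frac1\varepsilon)$ for single-dimensional GAP and $h=O(\varepsilon^{-3}\log\frac1\varepsilon)$ for edge-weighted matching. These bounds are independent of the numbers of bins and types, the smallest arrival rate, and the range of the rewards. They hold even if an adversary chooses the items and only the arrival times are random.

Hence the optimal sample-based ratio converges to the optimal known-rate ratio, although the value of the latter is unknown. In every fixed dimension, the same holds against the fluid benchmark. It also holds against the offline optimum if demands come from bounded menus or capacities may be exceeded by an arbitrarily small fraction. Finally, for short histories, we show that the optimal ratio for edge-weighted matching is exactly $(1+h)/e$ whenever $0<h\le e/2-1$.

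*Key words*: Sample-based Algorithm, Generalized Assignment, Black-box Reduction, Competitive Ratio

## 1. Introduction

In online GAP, a decision maker owns bins with limited capacities and receives items one at a time. Each item specifies a demand and a reward for every bin, and must at once be packed or turned away. The aim is to collect a large share of the reward of the best packing in hindsight. Two applications illustrate the role of data.

**Task assignment.** A worker is described by a value for each open task. There are far more such profiles than workers, so most arriving profiles have never been seen before.

**Cloud computing.** Requests come in a few standard configurations, but their values vary widely. The most valuable requests may be too rare to appear in last week's log.

Li, Wang and Yan (2023) modeled such settings by Poisson arrivals with unknown rates, together with a history of $h$ horizons. They asked how the quantity and the quality of the data determine the competitive ratio. They measure quality by the expected number $N$ of arrivals of the rarest type. Their algorithm estimates every rate, so its estimation-based phases need $N$ to be large. This leaves a basic question open: *can a bounded history be as useful as knowing the rates, however rare the types are?*

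In this paper, we show that it can. Our results are as follows.

1. **A reduction to known rates (Theorem 1).** Suppose each bin's possible demands can be covered by $W$ chains in the coordinatewise order. Then $h=O(W\varepsilon^{-4}\log\frac1\varepsilon)$ suffices to come within $\varepsilon$ of any ratio achievable with known rates. Single-dimensional GAP has $W=1$. No assumption on data quality is needed.
2. **All dimensions (Theorem 2).** For unrestricted $D$-dimensional demands, a history depending only on $D$ and $\varepsilon$ preserves every ratio against the fluid relaxation, up to $\varepsilon$. It does the same against the offline optimum if capacities are enlarged by a factor $1+\varepsilon$.
3. **Short histories (Theorem 3).** For edge-weighted matching and $0<h\le e/2-1$, the optimal ratio is $(1+h)/e$.

The main difficulty is that the rates cannot be learned. The history may share no type with the future, and an arbitrary policy may react badly to any error in its input law. We therefore run the known-rate policy on a virtual stream whose law is *exactly* the one it expects, and let real items take the places that it gives to virtual ones.

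### 1.1. Related Work

For selecting one of $n$ i.i.d. values, Correa et al. (2019) showed that $o(n)$ samples cannot beat $1/e$. A history proportional to the horizon is therefore necessary. Rubinstein et al. (2020) showed that $O(n/\varepsilon^6)$ samples come within $\varepsilon$ of the known-distribution ratio. Correa et al. (2024) treated adversarial values in random order, and Cristi and Ziliotto (2024) treated non-identical distributions. Theorem 1 extends the i.i.d. and random-order results from one unit of one resource to GAP. Theorem 3 extends the single-choice ratio $(1+h)/e$ of Correa et al. (2021) to matching.

With several resources and no history, Kesselheim et al. (2013) obtained $1/e$ for matching in random order. For GAP in random order, see Naori and Raz (2019) and Klimm and Knaack (2025). Kaplan et al. (2022), Zhang et al. (2022), Liu et al. (2023) and Li et al. (2023) analyzed particular algorithms that use a history. The matching guarantee of Li et al. (2023) is at most $1-1/e$.

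Few samples are known to suffice in some settings where the optimal ratio is explicit. Examples are large capacities (Ghuge et al. 2025) and the ratio $1/2$ in adversarial order (Cristi and Zhang 2026). Our reduction needs no knowledge of the optimal policy's structure.

For known rates, Jiang et al. (2021) obtained $0.319$ for single-dimensional GAP. Dütting et al. (2026) settled unweighted matching, and showed that unknown rates are strictly harder when there is no history. The optimal ratio for edge-weighted matching lies between $0.7004$ and $0.7014$ (Feldman and Molina 2026; see also Afshinmehr and Ashuri 2026).

We use several earlier ideas.

- Matching real agents to surrogates so as to preserve an input law is due to Hartline et al. (2011).
- Lemma 1 is a continuous-time form of the exchangeability argument of Kesselheim et al. (2013). Harada (2026) and Fakcharoenphol et al. (2026) use this device for constant-factor reductions in metric matching.
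- Lemma 3 follows the duality between prophet inequalities and contention resolution (Lee and Singla 2018), implemented by approachability (Blackwell 1956).
- Our probes imitate the rare, high-paying buyers in the hard instances of Huang et al. (2022).
- Theorem 3 uses the capacity comparison of Feldman and Molina (2026).

The main new step is Lemma 5, which holds simultaneously for all decision rules and for unbounded rewards.

## 2. Preliminaries

Let $U$ be a finite set of bins. Bin $u$ has a capacity $\mathbf C_u\in\mathbb R_{>0}^D$ and a set $R_u\subseteq\mathbb R^D_{\ge0}$ of possible demands, with a greatest element $\bar{\mathbf r}_u\le\mathbf C_u$. We call these data a *system*. It has *width* $W$ if each $R_u$ is a union of at most $W$ chains in the coordinatewise order.

An item $z$ has a reward $w_{uz}\ge0$ and a demand $\mathbf r_{uz}\in R_u$ for each bin $u$. Incompatible pairs have reward zero. The planning horizon is $[0,1]$. A *Poisson instance* is a finite set of item types $v$ that arrive by independent Poisson processes with rates $\lambda_v$.

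**Historical data.** A sample-based algorithm knows the system and sees all arrivals in $[-h,0)$ before it starts. It knows neither the types nor the rates.

We also use the *random-arrival model*. Here an adversary fixes a finite set of items, and each item receives an independent uniform time in $[-h,1]$. Conditioning on the items turns the Poisson model into this one. Hence guarantees for random arrivals also hold for unknown Poisson arrivals.

**Competitive ratio.** Let ALG be an algorithm's expected reward. Let OPT be the expected reward of a best feasible packing of the arrivals in $[0,1]$. An algorithm is $\alpha$-competitive if $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}$ on every instance.

We allow online algorithms to fill bin $u$ up to $\sigma\mathbf C_u$, where $\sigma\ge1$, while OPT always uses $\mathbf C_u$. The standard problem has $\sigma=1$. For a given system, $c^*(\sigma)$ is the supremum of the ratios achievable with known rates, and $c(h,\sigma)$ is the supremum for sample-based algorithms under Poisson arrivals. We omit $\sigma$ when it equals one. Since a known-rate policy can simulate a history, $c(h,\sigma)\le c^*(\sigma)$.

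### 2.1. Important Lemmas

All proofs are in the appendices. The first lemma produces an exact Poisson stream from arrivals with an unknown law.

Fix $H>0$ and finitely many items with independent uniform times in $[-H,1]$. Let $Q_t$ be the set of items that have arrived by time $t$. Items carry independent uniform tags, on which we condition, so that ties can be broken without using arrival times.

Let $L$ be a finite set of *labels* with bounded measurable rates $b_\ell(t)\ge0$. Write $\omega$ for the labels emitted before the current time, together with their times. A *labelling rule* measurably maps $(Q,t,\omega)$ to a partial map $M:Q\to L$. The number $d_\ell$ of items mapped to $\ell$ must satisfy $d_\ell\le(H+t)b_\ell(t)$. At time $t\ge0$, with $M=M(Q_t,t,\omega)$, labels are emitted in two ways:

- If an item $z$ arrives and $M(z)$ is defined, then $M(z)$ is emitted.
- Each label $\ell$ is also emitted spontaneously, at rate $b_\ell(t)-d_\ell/(H+t)$.

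**Lemma 1 (Exact Simulation).** *Conditional on $Q_t$, the emissions in $[0,t]$ are independent Poisson processes with rates $b_\ell(\cdot)$.*

*Suppose an arriving labelled item earns $g(z,M(z),t,\omega)\ge0$, and let $G_t$ be the sum of this quantity over all labelled $z\in Q_t$. Then the expected total earning is*
$$\int_0^1\frac{\mathbb E[G_t]}{H+t}\,dt .$$

**Lemma 2 (Unions of Prefixes).** *Take $n$ ordered lists, each of distinct elements of a finite set $Y$. Let $\mathcal A$ contain all unions of one prefix, possibly empty, from each list. Split $Y$ into $P$ and $Q$ by independent fair coins. For $0<\delta\le1$,*
$$\mathbb E\max_{A\in\mathcal A}\big[(1-\delta)|A\cap P|-|A\cap Q|\big]\le\frac{4n}{\delta}\ln\frac3\delta .$$

## 3. Online Multidimensional GAP

Fix a system of width $W$ and an $\alpha$-competitive known-rate algorithm, with $\alpha\le1$. Put $H=h/2$, choose an integer $1\le k\le H$, and let $\kappa=k/H$. Our algorithm has a planning phase and a matching phase.

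### 3.1. Planning Phase

Let $P$ be the set of items that arrive in $[-2H,-H)$. The *virtual instance* has the following types, which serve as labels:

- each $j\in P$, with its own demands and rate $b_j=1/H$;
- a *probe* $o_u$ for each bin $u$, with rate $b_{o_u}=\kappa$ and the greatest possible demand at every bin.

The probes reserve room for valuable items that the history has missed.

Consider an optimal offline packing of the virtual arrivals other than probes, using their true rewards. Let $x_{uj}$ be the expected number of copies of $j$ that it puts in $u$, given $P$. Then $\sum_u x_{uj}\le 1/H$. Write $\mathrm{val}(P)=\sum_{u,j}w_{uj}x_{uj}$.

The known-rate algorithm is competitive for every choice of rewards. Running it with several artificial reward vectors gives one policy with a guarantee on every edge.

**Lemma 3.** *Let $\beta=\alpha(1-\kappa)$ and $\eta=1/(H^2(|P|+1))$. There is a randomized policy $\pi$ for the virtual instance whose expected numbers $n_{u\ell}$ of copies of $\ell$ packed in $u$ satisfy*
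$$n_{uj}\ge\beta x_{uj}-\eta,\qquad n_{u,o_u}\ge\beta\kappa-\eta\qquad(u\in U,\ j\in P).$$

For a set $Y$ of items, let $\Gamma(Y)$ be the largest reward of an assignment that ignores demands and gives at most $k$ items to each bin.

**Lemma 4.** *In the random-arrival model, $\mathbb E\,\mathrm{val}(P)\ge(1-\frac1{2H})\mathrm{OPT}$. If $Y$ has the law of the set of historical items, then $\mathbb E\,\Gamma(Y)\le4H\cdot\mathrm{OPT}$.*

### 3.2. Matching Phase

Draw the random bits of $\pi$ in advance. At time $t$, let $a_t(\ell)\in U\cup\{\bot\}$ be the bin that $\pi$ would give to $\ell$ if it arrived now. Here $\bot$ means rejection. We call any map $a:L\to U\cup\{\bot\}$ a *decision rule*.

An item $z$ *can replace* $\ell$ if $a(\ell)=u\ne\bot$ and $\mathbf r_{uz}\le\mathbf r_{u\ell}$. The gain of this replacement is $w_{uz}$. Let $\Phi(Q,a)$ be the largest total gain of a partial assignment of the items in $Q$ to labels they can replace. Each $j\in P$ may be used once, and each probe $k$ times.

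---

**Algorithm 1** Sample-based simulation of a known-rate algorithm

**Input:** the system, the history, and a known-rate algorithm
**Parameter:** an integer $1\le k\le H=h/2$

1. *(Planning phase.)* Build the virtual instance and start the policy $\pi$ of Lemma 3.
2. *(Matching phase.)* At time $t\in[0,1]$, let $Q_t$ be the items of $[-H,t]$. Let $M$ attain $\Phi(Q_t,a_t)$, with ties broken by tags, and let $d_\ell=|M^{-1}(\ell)|$.
   - If $z$ arrives and $M(z)=\ell$, pack $z$ in $a_t(\ell)$ and present $\ell$ to $\pi$. If $M(z)$ is undefined, reject $z$.
   - At rate $b_\ell-d_\ell/(H+t)$, present $\ell$ to $\pi$ without packing a real item.

---

The packing is feasible, because each real item takes the place of a distinct virtual item whose demand is at least as large. Also $d_\ell\le Hb_\ell$, so Lemma 1 applies.

The next lemma splits each reward into an item surplus $s_z$ and a remainder. The remainders can be replicated under every decision rule, even one fitted to $P$. The surpluses are collected whenever the probes would be accepted.

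For $0<\delta<1$, put $W'=W/\delta$. If every $R_u$ has at most $W$ elements, put $W'=W$ instead.

**Lemma 5.** *For each finite item set $Y$, there are numbers $p_u,s_z\ge0$ and a partial map $\mu:Y\to U$, defined wherever $s_z>0$, such that*
$$\bar w_{uz}:=(w_{uz}-s_z)^+\le p_u,\qquad \sum_z s_z+k\sum_u p_u=\Gamma(Y),$$
*and the following holds. If fair coins split $Y$ into $P$ and $Q$, then for all decision rules $a$ simultaneously,*
$$\Phi(Q,a)\ge(1-\delta)^2\sum_{j\in P:\,a(j)\ne\bot}\bar w_{a(j)j}+\sum_{u:\,a(o_u)=u}S_u-\Delta .$$
*Here $S_u=\sum_{z\in Q:\,\mu(z)=u}s_z$, and $\Delta\ge0$ does not depend on $a$ and satisfies*
$$\mathbb E\Delta\le\frac{4W'\ln(3/\delta)}{k\delta}\,\Gamma(Y).$$

### 3.3. Parametric Competitive Ratio Analysis

Lemmas 1, 3, 4 and 5 combine to give the main result.

**Theorem 1.** *Fix a system of width $W$, a factor $\sigma\ge1$, and an $\alpha$-competitive known-rate algorithm with $\alpha\le1$. Let $0<\delta\le1/5$ and*
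$$k=\left\lceil\frac{16W'}{\delta^2}\ln\frac3\delta\right\rceil,\qquad h\ge\frac{2k}{\delta}.$$
*Then Algorithm 1 is $(\alpha-5\delta)$-competitive for random arrivals, and hence for unknown Poisson arrivals. In particular, for $h\ge2$,*
$$c^*(\sigma)-O\!\left(\Big(\frac{W\log h}{h}\Big)^{1/4}\right)\le c(h,\sigma)\le c^*(\sigma),$$
*with an absolute constant. If every $|R_u|\le W$, the exponent improves to $1/3$.*

The reduction makes polynomially many calls, in expectation, to the known-rate algorithm, an offline solver, and a bipartite matching routine. The offline solver is efficient for matching, and also for the fluid benchmark of Section 4.2.

## 4. Analysis for Special Cases

### 4.1. One dimension, or bounded menus

When $D=1$, the interval $[0,C_u]$ is a single chain. Theorem 1 therefore gives the following.

**Corollary 1.** *For single-dimensional GAP with arbitrary demands and rewards, $h=O(\varepsilon^{-4}\log\frac1\varepsilon)$ gives $c(h)\ge c^*-\varepsilon$. In any dimension, if each bin has at most $W$ possible demands, then $h=O(W\varepsilon^{-3}\log\frac1\varepsilon)$ suffices. Capacities are respected exactly in both cases.*

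The corollary holds for each system separately. For example, it applies to a single knapsack, or to $b$-matching for a given $b$, each with its own optimal ratio.

### 4.2. Unrestricted demands in any dimension

Now let $R_u=\{\mathbf r:\mathbf 0\le\mathbf r\le\mathbf C_u\}$. The *fluid benchmark* is
$$\mathrm{LP}(\lambda)=\max_{x\ge0}\Big\{\sum_{u,v}w_{uv}x_{uv}:\ \sum_u x_{uv}\le\lambda_v\ \ \forall v,\quad \sum_v\mathbf r_{uv}x_{uv}\le\mathbf C_u\ \ \forall u\Big\}.$$
It is at least OPT, because the expected offline packing is feasible for it.

**Theorem 2.** *Let $0<\xi<1$ and $W_\xi=D(D/\xi+2)^{D-1}$.*

*(a) A history $h=O(W_\xi\,\varepsilon^{-4}\log\frac1\varepsilon)$ gives $c(h,(1+\xi)\sigma)\ge c^*(\sigma)-\varepsilon$ for every $\sigma\ge1$. Consequently, $\lim_{h\to\infty}c(h,\sigma)=c^*(\sigma)$ for all but countably many $\sigma>1$.*

*(b) Let $\sigma=1$, and suppose a known-rate algorithm always earns at least $\alpha\,\mathrm{LP}(\lambda)$. Then, with $h=O(W_{\varepsilon/7}\,\varepsilon^{-4}\log\frac1\varepsilon)$, a sample-based algorithm always earns at least $(\alpha-\varepsilon)\mathrm{LP}(\lambda)$ and respects all capacities.*

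### 4.3. Online matching problems

Edge-weighted matching is the case $D=1$, $C_u=1$, $R_u=\{1\}$. In this subsection, ratios are worst-case over the number of bins. By Corollary 1, a history $h=O(\varepsilon^{-3}\log\frac1\varepsilon)$ comes within $\varepsilon$ of the optimal known-rate ratio, which exceeds $0.7004$.

For short histories, Lemma 1 also leads to the exact ratio.

**Theorem 3.** *For edge-weighted matching with unknown Poisson rates and $0<h\le e/2-1$, the optimal competitive ratio is $(1+h)/e$.*

In this range, the bound of Li et al. (2023) that does not depend on $N$ is $e^{-e^{-h}}$ (see also Zhang et al. 2022). Theorem 3 closes the small remaining gap. It shows that matching with a short history is exactly as hard as selecting a single item.

## 5. Conclusions

A bounded history is essentially as good as the true rates for the competitive ratio of online GAP, in the senses made precise by Theorems 1 and 2. Rare and unseen types do not change this conclusion.

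One case is not settled here: $D\ge2$ with unrestricted real demands, exact capacities, and the offline optimum as the benchmark. We also do not claim that the dependence on $\varepsilon$, or the exponential dependence on $D$ in Theorem 2, is optimal.

## Appendix A: Missing proofs in Section 2

### A.1. Proof of Lemma 1

Let $\omega=((t_1,\ell_1),\dots,(t_n,\ell_n))$ with $0=t_0<t_1<\dots<t_n\le t$. Give the arrival times of the items of $Q$ Lebesgue measure on $[-H,t]^Q$, and run the process. Let $F_t(Q,\omega)$ be the resulting density of the event that the emissions in $[0,t]$ are $\omega$. With $b=\sum_\ell b_\ell$, the first claim says that $F_t(Q,\omega)$ equals
$$J_t(Q,\omega):=(H+t)^{|Q|}\,e^{-\int_0^t b}\prod_{i=1}^n b_{\ell_i}(t_i).$$
We prove this by induction on $|Q|+n$.

For $s>t_n$, let $d(s)$ be the number of items labelled by $M(Q,s,\omega)$. The total spontaneous rate is $\rho(s)=b(s)-d(s)/(H+s)$. Either no item arrives after $t_n$, or the last item arrives at some $s>t_n$ and is unlabelled. Therefore
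$$F_t(Q,\omega)=I\,e^{-\int_{t_n}^t\rho}+\int_{t_n}^t\ \sum_{z\text{ unlabelled at }s}F_s(Q-z,\omega)\,e^{-\int_s^t\rho}\,ds,\tag{1}$$
where $I$ is the density just after time $t_n$.

If $n=0$, then $I=H^{|Q|}=J_0(Q,\omega)$. Otherwise, delete the last emission to get $\omega^-$, and put $\ell=\ell_n$ and $M=M(Q,t_n,\omega^-)$. That emission was either caused by an arrival or spontaneous, so
$$I=\sum_{z:\,M(z)=\ell}F_{t_n}(Q-z,\omega^-)+\Big(b_\ell(t_n)-\frac{d_\ell}{H+t_n}\Big)F_{t_n}(Q,\omega^-).$$
By induction, the first sum equals $\frac{d_\ell}{H+t_n}J_{t_n}(Q,\omega^-)$. Hence $I=J_{t_n}(Q,\omega)$ in this case too.

Also by induction, the sum in (1) equals $\frac{|Q|-d(s)}{H+s}J_s(Q,\omega)$. On the other hand, for almost every $s>t_n$,
$$\frac{d}{ds}J_s(Q,\omega)=-\rho(s)J_s(Q,\omega)+\frac{|Q|-d(s)}{H+s}J_s(Q,\omega).$$
Variation of constants shows that the right side of (1) is $J_t(Q,\omega)$.

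For the second claim, suppose $z$ arrives at time $t$. Before $t$, the process runs as if $z$ did not exist. The first claim, applied to the other items, shows that $\omega$ is Poisson given this arrival and $Q_t$. For each $z\in Q$,
$$\Pr[z\text{ arrives in }dt,\ Q_t=Q]=\Pr[Q_t=Q]\,\frac{dt}{H+t}.$$
Multiply by the expected earning, sum over $Q$ and $z\in Q$, and integrate. □

### A.2. Proof of Lemma 2

Build $A\in\mathcal A$ by adding its prefixes in a fixed order. If the $i$th prefix adds $m_i$ new elements, they are the first $m_i$ elements of list $i$ not yet covered. Thus $(m_1,\dots,m_n)$ determines $A$, and $|A|=\sum_i m_i$. It follows that
$$\sum_{A\in\mathcal A}y^{|A|}\le(1-y)^{-n}\qquad(0<y<1).$$

The variable $X_A=(1-\delta)|A\cap P|-|A\cap Q|$ is a sum of $|A|$ independent terms in $[-1,1]$, each with mean $-\delta/2$. Hoeffding's lemma gives $\mathbb E e^{\delta X_A/2}\le e^{-\delta^2|A|/8}$. By Jensen's inequality and $1/(1-e^{-y})\le1+1/y$,
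$$\mathbb E\max_A X_A\le\frac2\delta\ln\sum_A e^{-\delta^2|A|/8}\le\frac{2n}\delta\ln\Big(1+\frac8{\delta^2}\Big)\le\frac{4n}\delta\ln\frac3\delta.\qquad\square$$

## Appendix B: Missing proofs in Section 3

### B.1. Proof of Lemma 3

Define an offline packing of the virtual arrivals as follows. If a copy of $o_u$ arrives, bin $u$ holds one such copy and nothing else. Otherwise it holds its share of the packing that defines $x$. This packing is feasible, and its count vector $X\in\mathbb R^{U\times L}$ satisfies
$$\mathbb EX_{uj}=e^{-\kappa}x_{uj}\ge(1-\kappa)x_{uj},\qquad\mathbb EX_{u,o_u}=1-e^{-\kappa}\ge(1-\kappa)\kappa .$$

Set $y^0=0$. In round $i=1,\dots,I$, let $\pi^i$ be the known-rate policy for the virtual instance with rewards $y^{i-1}$. Simulate one fresh horizon. Let $N^i$ and $X^i$ be the count vectors of $\pi^i$ and of the packing above, and set
$$y^i=(y^{i-1}+\alpha X^i-N^i)^+ .$$

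Competitiveness gives $\mathbb E\langle y^{i-1},\alpha X^i-N^i\rangle\le0$. Let $B=\sum_\ell b_\ell$. Both count vectors are nonnegative, and their norms are at most the number of arrivals, which is Poisson with mean $B$. Hence $\mathbb E\|\alpha X^i-N^i\|^2\le2(B+B^2)$. Expanding the square in each round gives $\mathbb E\|y^I\|^2\le2I(B+B^2)$.

Coordinatewise, $y^I\ge\sum_i(\alpha X^i-N^i)$. Therefore
$$\frac1I\sum_i\mathbb EN^i_{u\ell}\ge\alpha\,\mathbb EX_{u\ell}-\sqrt{2(B+B^2)/I}.$$
Take $I\ge2(B+B^2)/\eta^2$, and let $\pi$ run $\pi^i$ for a uniformly random $i$. The simulations count as part of the random bits of $\pi$. □

### B.2. Proof of Lemma 4

Each item arrives online independently with probability $1/(2H+1)$. It belongs to $P$ and appears in a virtual horizon independently with probability
$$\frac{H(1-e^{-1/H})}{2H+1}.$$
So the set of distinct virtual items has the law of the online set, thinned with retention probability $H(1-e^{-1/H})\ge1-\frac1{2H}$. Restricting an optimal packing to the retained items proves the first claim.

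Keeping each item of $Y$ with probability $1/(2H)$ produces a set with the law of the online set. Fix an assignment attaining $\Gamma(Y)$. Pack an item if it is the only kept item assigned to its bin. This packing is feasible. Each assigned item is packed with probability at least $\frac1{2H}(1-\frac k{2H})\ge\frac1{4H}$, which proves the second claim. □

### B.3. Proof of Lemma 5

**Splitting the rewards.** Let $\mu$ attain $\Gamma(Y)$, and let $(p,s)\ge0$ be an optimal dual solution of this transportation problem. Then $w_{uz}\le p_u+s_z$ and $\sum_z s_z+k\sum_u p_u=\Gamma(Y)$. By complementary slackness, $s_z>0$ implies that $\mu(z)$ is defined and $w_{\mu(z)z}\ge s_z$.

Round each positive $\bar w_{uz}$ down to a value $\tilde w_{uz}\in\{p_u(1-\delta)^i:i\ge0\}$, and keep zeros unchanged. Thus $(1-\delta)\bar w\le\tilde w\le\bar w$.

**Lists.** We partition the pairs $(u,z)$ with $\tilde w_{uz}>0$ into ordered lists. Each list belongs to one bin, and along it the demands weakly increase and $\tilde w$ weakly decreases.

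In general, group the pairs by bin, chain and value of $\tilde w$, and order each group by demand. If every $|R_u|\le W$, group them by bin and demand instead, and order each group by decreasing $\tilde w$.

The *height* of a list is its largest $\tilde w$. In the general case, the heights at bin $u$ sum to at most $Wp_u\sum_i(1-\delta)^i=Wp_u/\delta$. In the second case they sum to at most $Wp_u$. Let $n(\theta)$ be the number of lists of height greater than $\theta$. Then
$$\int_0^\infty n(\theta)\,d\theta\le W'\sum_u p_u\le\frac{W'\,\Gamma(Y)}k .$$

Let $\mathcal A_\theta$ be the family of item sets of unions of prefixes of these $n(\theta)$ lists. It depends only on $Y$ and $\theta$. Define
$$\Delta=\int_0^\infty\max_{A\in\mathcal A_\theta}\big[(1-\delta)|A\cap P|-|A\cap Q|\big]\,d\theta .$$
This is nonnegative because $\emptyset\in\mathcal A_\theta$, and Lemma 2 gives the stated bound on $\mathbb E\Delta$.

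**Replicating the remainders.** Fix the split and a decision rule $a$. Let $P_a=\{j\in P:a(j)\ne\bot\}$. Join $z\in Q$ to $j\in P_a$ if $z$ can replace $j$, and give this edge weight $\tilde w_{a(j)z}$. Let $\Psi$ be the maximum weight of a matching in this graph, and let $q_j\ge0$ be optimal dual prices on $P_a$.

For every $z\in Y$, including the items of $P$, define
$$f(z)=\max\big(\{0\}\cup\{\tilde w_{a(j)z}-q_j:\ j\in P_a,\ \mathbf r_{a(j)z}\le\mathbf r_{a(j)j}\}\big).$$
The dual variable of each $z\in Q$ is at least $f(z)$, so $\Psi\ge\sum_j q_j+\sum_{z\in Q}f(z)$. Each $j\in P_a$ can replace itself, so $\tilde w_{a(j)j}\le q_j+f(j)$. Hence
$$(1-\delta)\sum_{j\in P_a}\tilde w_{a(j)j}-\Psi\le(1-\delta)\sum_{z\in P}f(z)-\sum_{z\in Q}f(z).\tag{2}$$

For $\theta\ge0$, call a pair $(u,z)$ *active* if some $j\in P_a$ has $a(j)=u$, $\mathbf r_{uz}\le\mathbf r_{uj}$ and $\tilde w_{uz}-q_j>\theta$. The active pairs form a prefix of each list, and they occur only in lists of height greater than $\theta$. Moreover, $f(z)>\theta$ exactly when $z$ is in an active pair. Thus $\{f>\theta\}\in\mathcal A_\theta$.

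Writing $f=\int_0^\infty\mathbf 1[f>\theta]\,d\theta$ shows that the right side of (2) is at most $\Delta$. Therefore
$$\Psi\ge(1-\delta)^2\sum_{j\in P_a}\bar w_{a(j)j}-\Delta.$$

**Collecting the surpluses.** Take a matching of weight $\Psi$ that uses only edges of positive weight. If it matches $z$ to $j$, the true gain is
$$w_{a(j)z}=\bar w_{a(j)z}+s_z\ge\tilde w_{a(j)z}+s_z .$$
Assign each unmatched $z\in Q$ with $s_z>0$ to the probe $o_u$, where $u=\mu(z)$, provided $a(o_u)=u$. This is allowed, because the probe has the greatest demand and $|\mu^{-1}(u)|\le k$. Such an item gains at least $s_z$. Consequently $\Phi(Q,a)\ge\Psi+\sum_{u:\,a(o_u)=u}S_u$, which completes the proof. □

### B.4. Proof of Theorem 1

Condition on $P$ and the random bits of $\pi$. The remaining items have independent uniform times in $[-H,1]$. By Lemma 1,
$$\mathrm{ALG}=\int_0^1\frac{\mathbb E\,\Phi(Q_t,a_t)}{H+t}\,dt .$$
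The same lemma shows that, given $P$, the rule $a_t$ is independent of $Q_t$ and has the law it would have on a true virtual Poisson stream. In particular,
$$\int_0^1\Pr[a_t(\ell)=u\mid P]\,dt=\frac{n_{u\ell}}{b_\ell}.\tag{3}$$

Let $Q$ keep each item of $Q_t$ independently with probability $H/(H+t)$. Then $\Phi(Q_t,a_t)\ge\Phi(Q,a_t)$. Each item independently lies in $P$ with probability $H/(2H+1)$, and in $Q$ with the same probability. So the law of $(P,Q)$ does not depend on $t$. The set $Y=P\cup Q$ has the law of the history, and given $Y$ the split is fair.

Apply Lemma 5. Since $a_t$ is independent of $Q$ given $P$, equation (3) yields
$$(H+1)\mathrm{ALG}\ge\mathbb E\Big[(1-\delta)^2H\sum_{u,j}\bar w_{uj}n_{uj}+\frac1\kappa\sum_uS_u\,n_{u,o_u}-\Delta\Big].$$
Now insert the bounds of Lemma 3. The terms containing $\eta$ cost at most
$$\eta H\Big(|P|\sum_up_u+\sum_zs_z\Big)\le\frac{\Gamma(Y)}H .$$

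The surpluses depend only on $Y$ and the split is fair, so
$$\mathbb E\sum_uS_u=\mathbb E\sum_{z\in Q}s_z=\mathbb E\sum_{j\in P}s_j .$$
Also, $w_{uj}\le\bar w_{uj}+s_j$ and $\sum_ux_{uj}\le1/H$ imply
$$H\sum_{u,j}\bar w_{uj}x_{uj}+\sum_{j\in P}s_j\ge H\,\mathrm{val}(P).$$
Combining these facts gives
$$(H+1)\mathrm{ALG}\ge(1-\delta)^2(1-\kappa)\,\alpha H\,\mathbb E\,\mathrm{val}(P)-\Big(\frac{4W'\ln(3/\delta)}{k\delta}+\frac1H\Big)\mathbb E\,\Gamma(Y).$$

Our parameters satisfy $\kappa\le\delta$, $\frac{4W'\ln(3/\delta)}{k\delta}\le\frac\delta4$ and $\frac1H\le\frac\delta{16}$. By the second part of Lemma 4,
$$\mathrm{ALG}\ge\alpha\Big(1-3\delta-\frac1H\Big)\mathbb E\,\mathrm{val}(P)-\frac{5\delta}4\,\mathrm{OPT}.\tag{4}$$
The first part of Lemma 4 now gives $\mathrm{ALG}\ge(\alpha-5\delta)\mathrm{OPT}$. The bounds on $c(h,\sigma)$ follow by solving for $\delta$ and letting $\alpha$ approach $c^*(\sigma)$. □

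## Appendix C: Missing proofs in Section 4

### C.1. Proof of Theorem 2

Scale all capacities to $\mathbf 1$, and let $G=\lceil D/\xi\rceil$. Round each nonzero demand $\mathbf r$ up to the vector $\hat{\mathbf r}$ with
$$\hat r^d=\frac{\|\mathbf r\|_\infty}{G}\left\lceil\frac{G\,r^d}{\|\mathbf r\|_\infty}\right\rceil .$$
Then $\mathbf r\le\hat{\mathbf r}\le\mathbf 1$. The rounded vectors lie on at most $D(G+1)^{D-1}\le W_\xi$ rays, and each ray is a chain.

Since $\hat r^d\le r^d+\frac1G\sum_{d'}r^{d'}$, any feasible packing of a bin, integral or fractional, has rounded load at most $1+\xi$ in each coordinate.

**(a)** Use the demands $\hat{\mathbf r}/(1+\xi)$. They form a system of width at most $W_\xi$ whose instances are also instances of the original system. Its known-rate ratio is therefore at least $c^*(\sigma)$. Every originally feasible packing stays feasible, so OPT does not decrease.

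Apply Theorem 1 to this system. The resulting packing has true load at most $(1+\xi)\sigma$, which proves the first statement. For $\sigma>1$, it follows that
$$\sup_{\sigma'<\sigma}c^*(\sigma')\le\lim_{h\to\infty}c(h,\sigma)\le c^*(\sigma).$$
The monotone function $c^*$ has at most countably many discontinuities.

**(b)** Put $\xi=\delta=\varepsilon/7$. Run Algorithm 1 with the demands $\hat{\mathbf r}$ and the parameters of Theorem 1 for $W=W_\xi$. Make one change: let $x$ be an optimal fluid solution for the types in $P$.

In the proof of Lemma 3, use the deterministic target $X_{uj}=(1-\kappa)x_{uj}$, $X_{u,o_u}=\kappa$. This target is fluid-feasible and has norm at most $B$, so that proof still applies. The derivation of (4) uses $x$ only through Lemma 3 and $\sum_ux_{uj}\le1/H$. Thus (4) holds, and its OPT is at most $\mathrm{LP}(\lambda)$.

It remains to bound $\mathbb E\,\mathrm{val}(P)$. Let $x^*$ attain $\mathrm{LP}(\lambda)$. Mark each item of type $v$ in $P$ with at most one bin, choosing $u$ with probability $x^*_{uv}/\lambda_v$. The counts $K_{uv}$ are independent Poisson variables with means $Hx^*_{uv}$. Define
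$$\Lambda_u=\max\Big\{1,\ \max_d\frac1H\sum_vr^d_{uv}K_{uv}\Big\}.$$
Each of the $D$ loads has mean at most $1$ and variance at most $1/H$. Hence $\mathbb E\Lambda_u\le1+\sqrt{D/H}$.

Giving each item marked $u$ the amount $1/((1+\xi)H\Lambda_u)$ is fluid-feasible for the rounded demands. One extra item raises $\Lambda_u$ by at most $1/H$. The Poisson identity $\mathbb E[K\psi(K)]=\mathbb E[K]\,\mathbb E[\psi(K+1)]$ and Jensen's inequality therefore give
$$\mathbb E\,\mathrm{val}(P)\ge\frac{\mathrm{LP}(\lambda)}{(1+\xi)(1+\sqrt{D/H}+1/H)} .$$
Since $H\ge D/\delta^2$ and $1/H\le\delta/16$, inequality (4) yields $\mathrm{ALG}\ge(\alpha-7\delta)\mathrm{LP}(\lambda)$. □

### C.2. Proof of Theorem 3

For capacities $y\in\mathbb R^U_{\ge0}$, define
$$T(\lambda,y)=\max_{f\ge0}\Big\{\sum_{u,v}w_{uv}f_{uv}:\ \sum_uf_{uv}\le\lambda_v\ \ \forall v,\quad\sum_vf_{uv}\le y_u\ \ \forall u\Big\}.$$
Let $Z$ have independent exponential coordinates of mean one. We use three known results.

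- **(F1)** The expected maximum matching weight under Poisson arrivals with means $\lambda$ equals $\mathbb E\,T(\lambda,Z)$ (Dütting et al. 2026, Theorem H.1).
- **(F2)** For the lexicographic optimizer $f(y)$, each $f_{uv}(y)$ is nondecreasing in $y_u$ (Feldman and Molina 2026, Lemma 3.1).
- **(F3)** Fix a rational $\gamma\le1/(e-1)$ and $\delta>0$, and let $n$ be large. Every rule that selects one of $n$ i.i.d. values using $\gamma n$ samples earns at most $(1+\gamma)/e+\delta$ times the expected maximum, for some finitely supported distribution (Correa et al. 2019; see also Correa et al. 2021).

**The algorithm.** Put $c=(1+h)/e\le1/2$ and $\tau=h+t$. Note that $c\ge h$. Apply Lemma 1 with $H=h$, one label per bin, and rates $\mathbf 1[\tau\ge c]/\tau$. Call a bin *open* until its label is first emitted.

For $\tau<c$, label nothing. For $\tau\ge c$, label the items by a maximum-weight matching between $Q_t$ and the open bins. Pack an arriving labelled item in its bin.

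By Lemma 1, the bins are open independently with probability $c/\tau$, and independently of $Q_t$. By (F1) and homogeneity of $T$,
$$\mathrm{ALG}=\int_c^{ec}\mathbb E\,T(\lambda,Y^\tau)\,d\tau,$$
where $Y^\tau$ has independent coordinates with $\Pr[Y^\tau_u>z]=(c/\tau)e^{-\tau z}$ for $z\ge0$.

**Comparing capacities.** Let $\hat Y^\tau$ have independent coordinates with tail $\min\{(c/\tau)e^{-\tau z},e^{-z}\}$. It is stochastically dominated by both $Y^\tau$ and $Z$. Couple $\hat Y^\tau_u\le Z_u$, independently across bins.

By (F2), the flows $f_{uv}(\hat Y^\tau_u,Z_{-u})$ are at most $f_{uv}(Z)$. They are therefore jointly feasible for $T(\lambda,\hat Y^\tau)$. Define
$$\varphi(z)=\sum_{u,v}w_{uv}\,\mathbb Ef_{uv}(z,Z_{-u}).$$
Then $\mathbb E\,T(\lambda,Y^\tau)\ge\mathbb E\varphi(\hat Y_1^\tau)$. The function $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $\mathbb E\varphi(Z_1)=\mathrm{OPT}$. Integrating over its level sets, we see that $\mathrm{ALG}\ge c\,\mathrm{OPT}$ follows from
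$$\int_c^{ec}\min\Big\{\frac c\tau e^{(1-\tau)z},\,1\Big\}\,d\tau\ge c\qquad\text{for all }z\ge0.\tag{5}$$

Since $\int_c^{ec}(c/\tau)\,d\tau=c$, inequality (5) is equivalent to $A_+\ge A_-$, where
$$A_+=\int_c^1\min\Big\{e^{(1-\tau)z}-1,\ \frac\tau c-1\Big\}\frac{d\tau}\tau,\qquad A_-=\int_1^{ec}\big(1-e^{-(\tau-1)z}\big)\frac{d\tau}\tau .$$
Using $c\le1/2$ and the substitution $y=(1-\tau)/(2\tau-1)$,
$$A_+\ge\int_{1/2}^1\min\{(1-\tau)z,\,2\tau-1\}\frac{d\tau}\tau=\int_0^\infty\frac{\min\{yz,1\}}{(1+y)(1+2y)^2}\,dy .$$
With $y=\tau-1$,
$$A_-\le\int_0^{e/2-1}\frac{\min\{yz,1\}}{1+y}\,dy .$$
The two densities that multiply $\min\{yz,1\}$ both have total mass $1-\ln2$. The first is smaller on $[0,e/2-1]$ and larger afterwards. Since $\min\{yz,1\}$ is nondecreasing in $y$, we get $A_+\ge A_-$.

**Optimality.** Suppose a sample-based algorithm is $c'$-competitive for one bin. Fix a rational $\gamma\in(h,1/(e-1))$ and $\delta>0$. Given $\gamma n$ samples and $n$ i.i.d. values, simulate a Poisson clock of rate $(1-\delta)n$ on $[-h,1]$. Feed the samples to the algorithm at negative times and the values at positive times. Abort if either supply is too short.

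Let $m_j$ be the expected maximum of $j$ values, and let $K$ count the clock rings in $[0,1]$. For every distribution,
$$\min\{1,j/n\}\,m_n\le m_j\le\max\{1,j/n\}\,m_n .$$
So the Poisson optimum is at least $(1-\delta-o(1))m_n$. Aborting costs at most $\mathbb E[(1+K/n)\mathbf 1_{\mathrm{abort}}]\,m_n=o(1)\,m_n$. Both estimates are uniform over distributions.

By (F3), $c'(1-\delta)\le(1+\gamma)/e+\delta$. Letting $\delta\to0$ and $\gamma\to h$ gives $c'\le(1+h)/e$. □
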